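# Private Key Generation for Gaussian Sources without Markov Conditions: The Two-Key Low-SNR Capacity Region and a New Outer Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station wishes to share a key with each of several users, and each key must be hidden from all remaining terminals. Zhou bounded the capacity region for continuous sources and showed that the cut-set bound is tight under a Markov condition. We study how far these bounds can be improved for nonsingular jointly Gaussian sources with scalar observations. For two keys and an untrusted helper, we determine the capacity region to first order as the signal-to-noise ratio (SNR) of the base station vanishes, for any fixed covariance of the other terminals. The region is explicit, and its boundary can be curved. For any number of keys, we give a necessary and sufficient condition for the cut-set bound to be tight to first order, and we find the first-order region under a sign condition. With $T$ keys, each of the earlier bounds can be off by a factor approaching $T$. The converse follows from a new single-letter outer bound, which allows unlimited interaction and holds at every SNR.

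## I. Introduction

Maurer [1] and Ahlswede and Csiszár [2] showed that two parties with correlated observations can distill a secret key by public discussion. Csiszár and Narayan [3] found the capacity of a single key shared by many terminals, including the *private* key, which must also be hidden from some cooperating terminals. Nitinawarat and Narayan [4] treated secret keys for Gaussian sources. Converses for multiterminal key agreement based on auxiliary receivers appear in [5].

Less is known when several keys are generated at once. Ye and Narayan [6] asked for the rates at which one terminal can share a key with each of two users who distrust each other. For finite alphabets, their bounds meet when the users are independent given a common function. Salimi, Salmasizadeh and Aref [7] studied this model with one-way discussion. Zhang *et al.* [8], [9] solved related models in which at most one of the keys is hidden from the other user.

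Zhou [10] considered mutually distrustful users with continuous sources and untrusted helpers. For a base station $A_0$, users $A_1,A_2$ and a helper $A_3$, the outer bound in [10] is the cut-set bound
$$R_1\le I(A_1;A_0|A_2,A_3),\quad R_2\le I(A_2;A_0|A_1,A_3),\quad R_1+R_2\le I(A_1,A_2;A_0|A_3). \tag{1}$$
The inner bound subtracts $I(A_1;A_2|A_3)$ from the sum rate. The two agree under the Markov chain $A_1-A_3-A_2$, and [10] leaves the general region open.

We consider Gaussian sources in which the base station has a weak observation, while the users may be strongly correlated with one another. Here the known bounds are far apart. The penalty $I(A_1;A_2|A_3)$ stays fixed while all terms in (1) vanish, so the inner bound of [10] leaves only time sharing between single keys. The common-function refinement of the outer bound in [6] does not help, since nonsingular Gaussian variables have no nontrivial common function.

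We close this gap to first order by improving both bounds. In the converse, we redraw the users' sequences one at a time, conditionally on the public messages, and show that each step destroys at least one key's worth of mutual information. In the coding scheme, the users publish their samples but occasionally shift them in secret. The decisions to shift are correlated so as to cancel the dependence in the source exactly.

### A. Main Contributions

Firstly, we prove a single-letter outer bound for memoryless sources in which the base station has finite mutual information with the other terminals (Theorem 5). It implies the outer bounds of [6] and [10]. For two Gaussian users with nonzero gains, it shows at every SNR that the Markov condition is necessary for (1) to be tight whenever the sum-rate constraint is active (Corollary 3).

Secondly, we determine the first-order low-SNR capacity region for two keys and a helper, for all nonsingular scalar Gaussian sources (Theorem 2).

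Thirdly, for any number of scalar Gaussian users at low SNR, we characterize when the cut-set region is achievable and when the cut-set sum rate is achievable (Corollary 7). We obtain the whole first-order region under a sign condition (Theorem 6).

### B. Organization of the Paper

Section II presents the resampling inequality, and Section III states the capacity results. Sections IV and V prove the inner and outer bounds. Section VI lists what remains open. Supporting lemmas and the evaluation of the regions are in the appendices.

### Notation

Logarithms are natural. We write $[M]=\{1,\dots,M\}$, $\mathcal T=[T]$ and $x_+=\max\{x,0\}$. For a tuple $X=(X_1,\dots,X_T)$, the tuple $X_{-t}$ omits component $t$. Neither includes the base station, whose index is $0$. For $\mathcal U\subseteq\mathcal T$ we set $r(\mathcal U)=\sum_{t\in\mathcal U}r_t$. For a deterministic tuple $\delta$, the tuple $\delta_{\mathcal U}$ agrees with $\delta$ on $\mathcal U$ and is zero elsewhere. All alphabets are Polish spaces.

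## II. Resampling Given the Public Messages

### A. Preliminary

Let terminal $t\in\{0\}\cup\mathcal T$ observe $X_t$, and assume $I(X_0;X)<\infty$. A *public discussion* $\mathbf F$ is a finite sequence of messages, each a measurable function of one terminal's observation and the earlier messages.

Fix distinct indices $t_1,\dots,t_l\in\mathcal T$ and put $X^{(0)}=X$. Obtain $X^{(j)}$ from $X^{(j-1)}$ by replacing component $t_j$ with a fresh sample from
$$P_{X_{t_j}|X_{-t_j}\mathbf F}\big(\cdot\,\big|\,X^{(j-1)}_{-t_j},\mathbf F\big).$$
The variables $X_0$ and $\mathbf F$ are never changed.

### B. The Resampling Inequality

**Lemma 1.** *For every $j\in[l]$, the following hold.*

1. *The pair $(X^{(j)},\mathbf F)$ has the same law as $(X,\mathbf F)$.*
2. *If $K_t$ and $\hat K_t$ are finite-valued functions of $(X_t,\mathbf F)$ and $(X_0,\mathbf F)$ respectively, then*
$$I(X_0;X)-I(X_0;X^{(j)})\ \ge\ \sum_{i=1}^j\Big(H(K_{t_i}|X_{-t_i},\mathbf F)-H(K_{t_i}|\hat K_{t_i})\Big). \tag{2}$$

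The proof is in Appendix A. The left side of (2) involves no conditioning on $\mathbf F$. It can therefore be single-letterized however many rounds are used.

Conditionally independent copies are familiar from the work of Zhang and Yeung [11] on information inequalities. The proof also uses the standard fact that discussion preserves conditional independence [1], [2]. We apply it under a product reference law, as Tyagi and Watanabe do in [12].

## III. Private Key Capacity Region at Low SNR

### A. Multiple Private Key Generation with a Helper

We use the model of [10]. Terminal $t\in\{0\}\cup\mathcal T$ observes the component $A_t^n$ of an i.i.d. source, and all terminals take part in a public discussion $\mathbf F$. Each user $t$ in a set $\mathcal S\subseteq\mathcal T$ computes a key $K_t$ in a finite set $\mathcal K_t$, and the base station computes an estimate $\hat K_t$. The terminals in $\mathcal T\setminus\mathcal S$ are untrusted helpers.

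**Definition 1.** A tuple $R\in\mathbb R_+^{\mathcal S}$ is achievable if there are protocols such that, for each $t\in\mathcal S$,
$$\Pr\{K_t\ne\hat K_t\}\to0,\qquad D\big(P_{K_tA_{-t}^n\mathbf F}\,\big\|\,U_{\mathcal K_t}\times P_{A_{-t}^n\mathbf F}\big)\to0,\qquad \liminf_{n\to\infty}\tfrac1nH(K_t)\ge R_t,$$
where $U_{\mathcal K_t}$ is the uniform law. The capacity region $\mathcal C$ is the closure of the set of achievable tuples.

The cut-set region $\mathcal R_{\rm out}$ of [10] consists of the $R\ge0$ with $R(\mathcal U)\le I(A_{\mathcal U};A_0|A_{\mathcal T\setminus\mathcal U})$ for all $\mathcal U\subseteq\mathcal S$.

After rescaling $A_0$, every centered nonsingular Gaussian source with scalar observations has the form
$$A=(A_1,\dots,A_T)\sim\mathcal N(0,\Theta^{-1}),\qquad A_0=\sqrt\gamma\,a^{\mathsf T}A+Z_0. \tag{3}$$
Here $\Theta$ is positive definite, $a\in\mathbb R^T$, and $Z_0\sim\mathcal N(0,1)$ is independent of $A$. We fix $(\Theta,a)$ and write $\mathcal C(\gamma)$ and $\mathcal R_{\rm out}(\gamma)$ for the two regions at SNR $\gamma>0$.

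**Definition 2.** The *low-SNR capacity region* $\mathcal C_0$ is the set of $r$ for which there exist $R(\gamma)\in\mathcal C(\gamma)$ with $R(\gamma)/\gamma\to r$ as $\gamma\downarrow0$.

The set $\mathcal C_0$ is closed. It is also closed under decreasing coordinates within $\mathbb R_+^{\mathcal S}$.

Now take $\mathcal T=\{1,2,3\}$ and $\mathcal S=\{1,2\}$. Rescale $A_1,A_2$ so that $\Theta_{11}=\Theta_{22}=1$, and put $\theta=\Theta_{12}\in(-1,1)$. The conditional correlation of $A_1$ and $A_2$ given $A_3$ is $-\theta$, so the Markov condition reads $\theta=0$. Define
$$\nu_1=\frac{a_1-\theta a_2}{1-\theta^2},\qquad \nu_2=\frac{a_2-\theta a_1}{1-\theta^2},\qquad g^*=\frac{a_1^2+a_2^2-2\theta a_1a_2}{2(1-\theta^2)}.$$
To first order in $\gamma$, the bound (1) says $r_t\le a_t^2/2$ and $r_1+r_2\le g^*$.

**Theorem 2.** *For the source (3) with two keys and a helper, $\mathcal C_0$ is the set of $(r_1,r_2)\ge0$ such that, for $t=1,2$,*
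$$r_t\le\frac{a_t^2}{2},\qquad r_1+r_2\le g^*-\frac{1-\theta^2}{2}\Big(|\theta\nu_{3-t}|-\sqrt{a_t^2-2r_t}\Big)_+^2. \tag{4}$$
*Moreover, $\mathcal C(\gamma)\subseteq\gamma\,\mathcal C_0$ for every $\gamma>0$.*

Appendix D derives this from the results of Section III-B.

If $\theta a_1a_2\le0$, the region is the full rectangle. Both users then attain their single-key capacities simultaneously, to first order, however strongly they are correlated.

If $\theta a_1a_2>0$, the region is strictly smaller than the cut-set region. For example, let $a_1=a_2=1$ and $\theta=\frac12$. For $\frac49\le r_1\le\frac12$, the boundary is
$$r_2=\tfrac23-r_1-\tfrac38\big(\tfrac13-\sqrt{1-2r_1}\big)^2.$$
At $r_1=\frac12$, time sharing gives $r_2=0$, the cut-set bound allows $\frac16$, and the true value is $\frac18$.

The converse also has a consequence at fixed SNR, proved in Appendix E.

**Corollary 3.** *In the setting of Theorem 2, let $a_1a_2\ne0$ and fix any $\gamma>0$. Suppose that $\theta a_1a_2\ge0$, or that the third bound in (1) is at most the sum of the first two. Then $\mathcal C(\gamma)=\mathcal R_{\rm out}(\gamma)$ if and only if $A_1-A_3-A_2$ is a Markov chain.*

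For fixed $\gamma,a_1,a_2$, the second hypothesis holds for all $\theta$ near zero. Thus the conclusion of [10, Corollary 3] fails for all sufficiently small $\theta\neq0$, of either sign.

### B. Generalization to a Cellular Model

Now let $T$ and $\mathcal S$ be arbitrary. Put $q(x)=\frac12x^{\mathsf T}\Theta x$ and $\mu=\Theta^{-1}a$. For $\delta\in\mathbb R^{\mathcal S}$ and $\mathcal U\subseteq\mathcal S$, define
$$g_{\mathcal U}(\delta)=q(\mu)-q(\mu-\delta_{\mathcal U})=\sum_{t\in\mathcal U}a_t\delta_t-\frac12\sum_{s,t\in\mathcal U}\Theta_{st}\delta_s\delta_t. \tag{5}$$
The conditional covariance of $A_{\mathcal U}$ given $A_{\mathcal T\setminus\mathcal U}$ is $(\Theta_{\mathcal{UU}})^{-1}$, so
$$I(A_{\mathcal U};A_0|A_{\mathcal T\setminus\mathcal U})=\tfrac12\log\big(1+2\gamma\max_\delta g_{\mathcal U}(\delta)\big).$$

Three sets of tuples $r\in\mathbb R_+^{\mathcal S}$ are defined by the inequalities
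$$r(\mathcal U)\le g_{\mathcal U}(\delta). \tag{6}$$
They differ only in the order of quantifiers.

- $\mathcal R_{\rm cut}$: for every $\mathcal U$, some $\delta$ satisfies (6).
- $\mathcal R_{\rm chain}$: for every ordering of $\mathcal S$, some $\delta$ satisfies (6) for all initial segments $\mathcal U$.
- $\mathcal R_{\rm all}$: a single $\delta$ satisfies (6) for all $\mathcal U$.

These sets are compact, and $\mathcal R_{\rm all}\subseteq\mathcal R_{\rm chain}\subseteq\mathcal R_{\rm cut}$. The largest is the first-order form of the cut-set region.

**Theorem 4.** *For every source (3), $\mathcal R_{\rm all}\subseteq\mathcal C_0$. Four rounds of discussion suffice.*

**Theorem 5.** *Consider any memoryless source $P=P_{A_0A}$ with $I(A_0;A)<\infty$. Let $R\in\mathcal C$, let $t_1,\dots,t_l$ be an ordering of $\mathcal S$, and put $\mathcal U_j=\{t_1,\dots,t_j\}$.*

1. *There are couplings $Q^{(0)}=P,Q^{(1)},\dots,Q^{(l)}$ of $P_{A_0}$ and $P_A$ such that, for every $j\in[l]$, the laws $Q^{(j-1)}$ and $Q^{(j)}$ have the same $(A_0,A_{-t_j})$-marginal, and*
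$$R(\mathcal U_j)\le I_P(A_0;A)-I_{Q^{(j)}}(A_0;A). \tag{7}$$
2. *For the source (3), at any $\gamma>0$, there is a single $\delta$ such that*
$$R(\mathcal U_j)\le\tfrac12\log\big(1+2\gamma g_{\mathcal U_j}(\delta)\big)\quad\text{for all }j\in[l]. \tag{8}$$
*Hence $\mathcal C(\gamma)\subseteq\gamma\mathcal R_{\rm chain}$ and $\mathcal C_0\subseteq\mathcal R_{\rm chain}$.*

The law $Q^{(j)}$ preserves the joint law of $(A_0,A_{\mathcal T\setminus\mathcal U_j})$, so (7) implies the cut-set bound. It also preserves the joint law of $A_0$ and any common function of two users, so (7) implies the outer bound of [6]. A related optimization over laws with prescribed marginals defines unique information [13].

Say that distinct users $s,t\in\mathcal S$ *compete* if $a_sa_t\Theta_{st}>0$. This means that their contributions $a_sA_s$ and $a_tA_t$ are negatively correlated given the other terminals in $\mathcal T$.

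**Theorem 6.** *For the source (3), suppose $\mathcal S$ can be partitioned into groups so that $a_sa_t\Theta_{st}\ge0$ within groups and $a_sa_t\Theta_{st}\le0$ across groups. Then $\mathcal C_0=\mathcal R_{\rm all}=\mathcal R_{\rm chain}$.*

The proof is in Appendix C. The hypothesis always holds for two keys, with any number of helpers. It also holds for any number of exchangeable users with equal gains. The next result needs no such hypothesis.

**Corollary 7.** *For every source (3), the following hold.*

1. *$\mathcal C_0=\mathcal R_{\rm cut}$ if and only if no two users compete. In that case $\mathcal C_0=\prod_{t\in\mathcal S}[0,a_t^2/(2\Theta_{tt})]$. If two users compete, then $\mathcal C(\gamma)\ne\mathcal R_{\rm out}(\gamma)$ for every $\gamma>0$.*
2. *Let $\nu\in\mathbb R^{\mathcal S}$ be the maximizer of $g_{\mathcal S}$. Some $r\in\mathcal C_0$ attains the cut-set value $r(\mathcal S)=g_{\mathcal S}(\nu)$ if and only if*
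$$c(\mathcal U):=\sum_{s\in\mathcal U}\ \sum_{t\in\mathcal S\setminus\mathcal U}\Theta_{st}\nu_s\nu_t\ge0\quad\text{for all }\mathcal U\subseteq\mathcal S.$$

The proof is in Appendix E. The condition in Claim 2 is the no-negative-cut criterion of Deng and Papadimitriou [14] for a graph game to have a nonempty core.

Two examples with $\mathcal S=\mathcal T$ show how large the improvements over [10] can be.

*The inner bound.* Let $\Theta=(T+1)I-\mathbf 1\mathbf 1^{\mathsf T}$ and $a=\mathbf 1$. No users compete, so $\mathcal C_0$ is a cube. For small $\gamma$, the inner bound of [10] on $R_s+R_t$ is negative for every pair. Applying that bound to subsets of users and time sharing therefore gives only a simplex, whose sum rate is smaller by a factor $T$.

*The outer bound.* Let $\Theta=\mathbf 1\mathbf 1^{\mathsf T}+\epsilon^3I$ and $a_t=1+t\epsilon$, where $0<\epsilon\le1/(2T)$. Then $\max g_{\{t\}}\ge\frac12$. If $\mathcal U$ contains $s<t$, the choice $\delta=(e_t-e_s)/(2\epsilon^2)$ gives $g_{\mathcal U}(\delta)\ge1/(4\epsilon)\ge T/2$. Hence $[0,\frac12]^T\subseteq\mathcal R_{\rm cut}$.

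On the other hand, Theorem 6 applies with one group, and the singleton constraints in $\mathcal R_{\rm all}$ force $\delta\ge0$. With $x=\sum_t\delta_t$, every $r\in\mathcal C_0$ satisfies
$$r(\mathcal T)\le(1+T\epsilon)x-x^2/2\le(1+T\epsilon)^2/2.$$
The ratio of the sum rates thus approaches $T$ as $\epsilon\to0$. It can never exceed $T$, because time sharing between single keys achieves $\mathcal R_{\rm cut}/T$.

## IV. Proof of Theorem 4

Fix $r\in\mathcal R_{\rm all}$ and a corresponding $\delta$. Users with $r_t=0$ are treated as helpers. Since $\mathcal C_0$ is closed, we may shrink $r$ slightly and choose $r'$ so that
$$0<r_t<r_t'\quad(t\in\mathcal S),\qquad r'(\mathcal U)<g_{\mathcal U}(\delta)\quad(\emptyset\ne\mathcal U\subseteq\mathcal S). \tag{9}$$
Put $\delta_t=0$ for helpers and $d=|\mathcal S|$.

Given a small $\epsilon>0$, we choose in order a large amplitude $L$, a large integer $m$, a large integer $M$, and finally a small $\gamma$. We allow private randomness at first and remove it in Section IV-D.

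The base station will concentrate its correlation with the users into a single pulse. Pulse signaling is the classical route to capacity per unit cost [15], and on-off excitation was used for key generation in [16]. We create the pulse by a public rotation, as in the multidimensional reconciliation of Leverrier *et al.* [17]. We also select samples by public announcements, as in Maurer's advantage distillation [1]. The new step is the cancellation in (11).

### A. Coding Strategy

*Parameters.* Choose linearly independent vectors $v_t\in\mathbb R^d$, $t\in\mathcal S$, with
$$\langle v_s,v_t\rangle=-L^2\delta_s\delta_t\qquad(s\ne t). \tag{10}$$
They exist because a symmetric matrix with a large enough diagonal is positive definite. Put $v_t=0$ for helpers.

Let $\psi$ be the density of $\mathcal N(0,\Theta^{-1})$. An *auxiliary block* consists of $d$ independent samples from $\psi$. Written as $b=(b_1,\dots,b_T)\in(\mathbb R^d)^T$, it has density
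$$\Psi(b)\propto\exp\Big(-\tfrac12\sum_{s,t}\Theta_{st}\langle b_s,b_t\rangle\Big).$$
With $(\Theta b)_t=\sum_s\Theta_{ts}b_s$, define for $t\in\mathcal S$ and $y\in\mathbb R^T$
$$\ell_t(y,b)=L\delta_t(\Theta y)_t+\langle v_t,(\Theta b)_t\rangle-\tfrac12\Theta_{tt}\big(L^2\delta_t^2+\|v_t\|^2\big).$$
Expanding the quadratic forms gives, for every $\mathcal U\subseteq\mathcal S$,
$$\frac{\psi(y-L\delta_{\mathcal U})\,\Psi(b-v_{\mathcal U})}{\psi(y)\,\Psi(b)}=\exp\sum_{t\in\mathcal U}\ell_t(y,b). \tag{11}$$
Indeed, the cross term of a pair $s\ne t$ is $-\Theta_{st}(L^2\delta_s\delta_t+\langle v_s,v_t\rangle)$, which vanishes by (10).

The map $b\mapsto\Theta b$ is onto, and $v_t\ne0$ for $t\in\mathcal S$. So there is $b^*$ with $\ell_t(L\mu,b^*)=L^2r_t'$ for all $t\in\mathcal S$. Choose open balls $\mathcal B_t$ around the points $b_t^*$, $t\in\mathcal T$, and put $\mathcal B=\prod_t\mathcal B_t$. Take the balls so small that $\mathcal B_t$ and $\mathcal B_t-v_t$ are disjoint for $t\in\mathcal S$, and
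$$\sum_{t\in\mathcal S}\big|\ell_t(L\mu,b)-L^2r_t'\big|\le1\qquad(b\in\mathcal B). \tag{12}$$
Finally, let $N_t=\lceil e^{L^2r_t}\rceil$.

*One slot.* A slot consists of one signal sample $Y\in\mathbb R^T$ and $m$ auxiliary blocks, all independent. Terminal $t$ holds component $t$ of each. The following steps give each user a private offset $E_t\in\{0,\dots,N_t-1\}$.

1. For every auxiliary block, each terminal $t\in\mathcal T$ announces whether its component lies in $\mathcal B_t\cup(\mathcal B_t-v_t)$. Let $B$ be the first block accepted by all. If there is none, each user draws $E_t$ uniformly and the slot ends.
2. Terminal $t$ writes $B_t=b_t-\tau_tv_t$ with $b_t\in\mathcal B_t$ and $\tau_t\in\{0,1\}$. Helpers take $\tau_t=0$. The terminal keeps $\tau_t$ secret and announces $b_t$ and $y_t=Y_t+\tau_tL\delta_t$.
3. User $t$ computes $p_t=1/(1+e^{\ell_t(y,b)})$. It draws $\xi_t$ uniformly from $[0,p_t)$ if $\tau_t=0$, and from $[p_t,1)$ otherwise. It sets $E_t=\lfloor N_t\xi_t\rfloor$.

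**Lemma 8.** *The slot protocol has the following properties.*

1. *If $Y\sim\mathcal N(0,\Theta^{-1})$, then each $E_t$ is uniform. It is independent of the collection formed by the announcements and all samples and randomness of the terminals in $\mathcal T\setminus\{t\}$.*
2. *If $Y\sim\mathcal N(L\mu,\Theta^{-1})$, then for all large $L$, and then all large $m$, we have $\Pr\{E_t=0\ \forall t\in\mathcal S\}\ge1-\epsilon$.*

The proof is in Appendix B.

*Encoding.* A *frame* consists of $k=\lceil L^2/\gamma\rceil$ source samples. Put $k_0=M(1+md)$ and take $\gamma$ small enough that $k\ge k_0$.

The base station draws $J$ uniformly from $[M]$. It announces a uniformly random orthogonal $k\times k$ matrix $\mathsf O$ subject to $\mathsf OA_0^k=\|A_0^k\|e_J$, where $e_J$ is the $J$th basis vector. Each terminal $t$ computes $\mathsf OA_t^k$.

The first $M$ rotated samples serve as the signal samples of $M$ slots, and the next $Mmd$ serve as their auxiliary blocks. Running the slots in parallel gives offsets $E_{t,1},\dots,E_{t,M}$. User $t$ then draws a uniform $W_t\in\{0,\dots,N_t-1\}$ and announces
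$$C_{t,i}=W_t+E_{t,i}\bmod N_t,\qquad i\in[M].$$

*Decoding.* The base station sets $\hat W_t=C_{t,J}$.

### B. Analysis of Error Probability in Key Agreement

Regressing $A$ on $A_0$ gives $A=\kappa\mu A_0+Z$. Here $\kappa=\sqrt\gamma/(1+2\gamma q(\mu))$, and $Z\sim\mathcal N(0,(\Theta+\gamma aa^{\mathsf T})^{-1})$ is independent of $A_0$.

The variables $\mathsf O$, $J$ and $\|A_0^k\|$ are independent. To see this, draw them independently with $\mathsf O$ Haar distributed, and set $A_0^k=\|A_0^k\|\mathsf O^{\mathsf T}e_J$. This produces the prescribed joint law.

Rotations preserve the law of $Z^k$. Hence rotated sample $i$ equals
$$\kappa\|A_0^k\|\,\mu\,1\{i=J\}+\tilde Z_i, \tag{13}$$
where the $\tilde Z_i$ are i.i.d. copies of $Z$, independent of $(\mathsf O,J,\|A_0^k\|)$.

Define the *ideal law* of $J$ and the first $k_0$ rotated samples as follows. The index $J$ is uniform. Given $J$, the samples are independent, sample $J$ has law $\mathcal N(L\mu,\Theta^{-1})$, and all others have density $\psi$.

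As $\gamma\to0$, we have $\kappa\|A_0^k\|\to L$ in probability, and the covariance of $Z$ tends to $\Theta^{-1}$. The number $k_0$ is fixed. So for all small $\gamma$, the actual law is within total variation distance $\epsilon$ of the ideal law. Claim 2 of Lemma 8, applied to slot $J$, gives
$$\Pr\{\hat W_t\ne W_t\}\le2\epsilon. \tag{14}$$

### C. Analysis of Secrecy Requirement

Let $V_t$ consist of all announcements in the frame, together with all samples and randomness of the terminals in $\mathcal T\setminus\{t\}$.

Average the ideal law over $J$. Its likelihood ratio with respect to $\psi^{\otimes k_0}$ is
$$\frac1M\sum_{i=1}^M\frac{\psi(Y_i-L\mu)}{\psi(Y_i)}.$$
Under $\psi^{\otimes k_0}$, this ratio has mean $1$ and variance $(e^{2L^2q(\mu)}-1)/M$. Choose $M$ so that the variance is at most $\epsilon^2$. The actual law of the first $k_0$ rotated samples is then within total variation distance $2\epsilon$ of $\psi^{\otimes k_0}$.

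By (13), the matrix $\mathsf O$ and the unused rotated samples are independent of the first $k_0$ rotated samples. Keep the former, and replace the law of the latter by $\psi^{\otimes k_0}$. Since $A_s^k$ is determined by $\mathsf O$ and $\mathsf OA_s^k$, this changes the law of $(W_t,V_t)$ by at most $2\epsilon$.

In the modified experiment, the slots are independent and Claim 1 of Lemma 8 applies to each. Thus $(E_{t,1},\dots,E_{t,M})$ is uniform and independent of $W_t$ and of everything in $V_t$ other than user $t$'s messages $C_{t,i}$. Here we use that the messages $C_{s,i}$, $s\ne t$, are functions of the other terminals' data and the slot announcements.

The offsets therefore act as one-time pads, and $W_t$ is independent of $V_t$ in the modified experiment. In the actual experiment,
$$(W_t,V_t)\text{ is within total variation }2\epsilon\text{ of a pair }(W_t',V_t')\text{ with }W_t'\text{ uniform and independent of }V_t'. \tag{15}$$

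### D. Analysis of Capacity Region

*Removing private randomness.* Add one source sample $(\bar A_0,\bar A)$ to each frame. Terminal $s$ uses the fractional part $\omega_s$ of $\beta\bar A_s$ as its random seed.

A nonsingular Gaussian vector, multiplied by $\beta$ and reduced modulo one, tends to the uniform law in total variation as $\beta\to\infty$, uniformly in its mean. So the seeds are asymptotically uniform and independent, which suffices for (14). Also, $(\omega_0,\omega_t)$ is asymptotically uniform and independent of $\bar A_{-t}$. This suffices for (15), whose proof does not use the law of the other seeds. For large $\beta$, both statements hold with $3\epsilon$ in place of $2\epsilon$.

*Entropy bounds.* Fano's inequality gives $H(W_t|\hat W_t)\le\log2+3\epsilon\log N_t$. Couple the two pairs in (15) so that they agree on an event $\mathcal G$ of probability at least $1-3\epsilon$. Then
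$$H(W_t|V_t)\ge\Pr(\mathcal G)\,H(W_t'|V_t',\mathcal G)\ge H(W_t'|V_t')-\log2-3\epsilon\log N_t.$$
Since $H(W_t'|V_t')=\log N_t$, we obtain
$$H(W_t|V_t)-H(W_t|\hat W_t)\ge(1-6\epsilon)L^2r_t-2\log2. \tag{16}$$

*Reconciliation and hashing.* Run $n'$ independent frames in parallel. User $t$ applies two independent random binnings to $W_t^{n'}$. The first has rate slightly above $H(W_t|\hat W_t)$ and is announced. By the Slepian–Wolf theorem [18], the base station then recovers $W_t^{n'}$ with vanishing error probability. The second binning is the key, and the two rates sum to slightly less than $H(W_t|V_t)$.

We use the following result ([19]; see [10, Lemma 1] for continuous side information). If $(W^n,V^n)$ is i.i.d., $W$ is finite-valued, and $f$ is a universal$_2$ hash of rate below $H(W|V)$, then
$$\mathbb E_f\,D\big(P_{f(W^n)V^n}\,\big\|\,U\times P_{V^n}\big)\to0,$$
where $U$ is uniform on the range of $f$.

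Apply this to the pair of binnings. The other users' bin indices are functions of $V_t^{n'}$, so the secrecy condition of Definition 1 holds on average over the binnings. Fix binnings for which the sum of all error probabilities and divergences is at most its mean.

It follows that $\mathcal C(\gamma)$ contains the rates on the right of (16), divided by $k+1$. Since $\gamma(k+1)\to L^2$, the tuple with entries $(1-6\epsilon)r_t-(2\log2)/L^2$ lies in $\mathcal C_0$. Letting $L\to\infty$ and then $\epsilon\to0$ gives $r\in\mathcal C_0$.

The four rounds are the rotation, Step 1, Step 2, and the messages $C_{t,i}$ together with the bin indices. ∎

*Remark.* The model permits real-valued messages, but finite-valued ones suffice. Replacing $\mathsf O$ by a nearby point of a finite net of orthogonal matrices changes only the conditional mean of the rotated samples, and by an arbitrarily small amount. The announcement $(y,b)$ is used only through the continuous functions $p_t$. Both can therefore be quantized at an arbitrarily small cost in (14) and (15).

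## V. Proof of Theorem 5

### A. Preliminaries

The couplings of $P_{A_0}$ and $P_A$ form a weakly compact set. On this set, $I_Q(A_0;A)=D(Q\|P_{A_0}\times P_A)$ is convex and lower semicontinuous. Equality of marginals is preserved under weak limits. Hence the tuples $R$ satisfying Claim 1 form a closed set, and it suffices to prove (7) for achievable $R$ up to a vanishing error.

### B. Converse Proof

Apply Lemma 1 with $X_t=A_t^n$. Let $P_{e,t}$ be the error probability of key $t$. The divergence in Definition 1 equals $\log|\mathcal K_t|-H(K_t|X_{-t},\mathbf F)$. By Fano's inequality,
$$H(K_t|X_{-t},\mathbf F)-H(K_t|\hat K_t)\ge(1-P_{e,t})\log|\mathcal K_t|-o(n)\ge nR_t-o(n).$$
Thus (2) yields
$$nR(\mathcal U_j)\le nI_P(A_0;A)-I(A_0^n;X^{(j)})+o(n). \tag{17}$$

Let $A^{(j)}(i)$ be the $i$th sample of $X^{(j)}$. Let $Q_n^{(j)}$ be the law of $(A_{0,i},A^{(j)}(i))$, averaged over $i\in[n]$. By Claim 1 of Lemma 1, it is a coupling of $P_{A_0}$ and $P_A$. Step $j$ changes only component $t_j$, so $Q_n^{(j-1)}$ and $Q_n^{(j)}$ have the same $(A_0,A_{-t_j})$-marginal.

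Independence of the $A_{0,i}$ and convexity give
$$I(A_0^n;X^{(j)})\ge\sum_{i=1}^nI\big(A_{0,i};A^{(j)}(i)\big)\ge nI_{Q_n^{(j)}}(A_0;A).$$
Together with (17), this proves Claim 1.

Now consider the source (3). Under $P$ we have $\mathbb E[A_0A]=\sqrt\gamma\mu$. Passing from $Q^{(j-1)}$ to $Q^{(j)}$ changes only coordinate $t_j$ of this vector. Call the decrease $\sqrt\gamma\,\delta_{t_j}$. Then
$$\mathbb E_{Q^{(j)}}[A_0A]=\sqrt\gamma\,(\mu-\delta_{\mathcal U_j}).$$
Under every coupling, $A_0$ is Gaussian with variance $\sigma^2=1+2\gamma q(\mu)$, and $A$ has covariance $\Theta^{-1}$. So under $Q^{(j)}$, the best linear estimate of $A_0$ from $A$ has mean squared error
$$\sigma^2-2\gamma q(\mu-\delta_{\mathcal U_j})=1+2\gamma g_{\mathcal U_j}(\delta).$$
The Gaussian rate-distortion bound gives
$$I_{Q^{(j)}}(A_0;A)\ge\frac12\log\frac{\sigma^2}{1+2\gamma g_{\mathcal U_j}(\delta)}.$$
Since $I_P(A_0;A)=\frac12\log\sigma^2$, (7) implies (8). The two inclusions follow from $\frac12\log(1+2x)\le x$ and the closedness of $\mathcal R_{\rm chain}$. ∎

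The proof needs only $o(n)$ leakage. It also covers independent private randomness, which can be included in each $X_t$ without changing $I(X_0;X)$.

## VI. Conclusion

For nonsingular scalar Gaussian sources with two keys and a helper, the first-order low-SNR capacity region is given by (4), with no Markov condition. For any number of keys, the signs of $a_sa_t\Theta_{st}$ decide whether the cut-set bound is tight to first order.

Three questions remain. First, with three or more keys and sign patterns outside Theorem 6, we have the bounds $\mathcal R_{\rm all}\subseteq\mathcal C_0\subseteq\mathcal R_{\rm chain}$ but do not know the whole region. Second, we do not know the capacity region at a fixed positive SNR. Third, our scheme waits for very rare auxiliary blocks and gives no useful rate of convergence as $\gamma\to0$, so the second-order term is open.

## Appendix

### A. Proof of Lemma 1

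Claim 1 follows by induction. Redrawing one component from its conditional law given the others and $\mathbf F$ preserves the joint law.

For Claim 2, let $\phi$ be the map from observations to transcripts, so that $\mathbf F=\phi(X_0,X)$. The equality $\phi(x_0,x)=f$ holds exactly when two conditions hold:

- each message of terminal $0$ in $f$ is the one prescribed by $x_0$ and the preceding part of $f$;
- each other message in $f$ is the one prescribed by $x$ and the preceding part of $f$.

The pair $(X_0,\mathbf F)$ satisfies the first condition. By Claim 1, $(X^{(j)},\mathbf F)$ satisfies the second almost surely. Hence
$$\mathbf F=\phi(X_0,X^{(j)})\quad\text{almost surely}. \tag{18}$$

Let $\bar P$ be the law of $(X_0,X,\phi(X_0,X))$ when $(X_0,X)\sim P_{X_0}\times P_X$. Under $\bar P$, the variables $X_0$ and $X$ are conditionally independent given the transcript. This follows by induction, since each message is a function of one of them and the past.

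Let $P^{(j)}$ be the law of $(X_0,X^{(j)},\mathbf F)$. By (18), the transcript is the same function of the observations under $P^{(j)}$ and under $\bar P$. The chain rule therefore gives
$$I(X_0;X^{(j)})=D(P^{(j)}\|\bar P)=\Delta+I(X_0;X^{(j)}|\mathbf F), \tag{19}$$
where
$$\Delta=D(P_{\mathbf F}\|\bar P_{\mathbf F})+D(P_{X_0|\mathbf F}\|\bar P_{X_0|\mathbf F}|P_{\mathbf F})+D(P_{X|\mathbf F}\|\bar P_{X|\mathbf F}|P_{\mathbf F}).$$
By Claim 1, the same $\Delta$ appears for every $j$. Taking $j=0$ shows that $\Delta$ and $I(X_0;X|\mathbf F)$ are finite.

Put $t=t_j$. The fresh component is conditionally independent of $X_0$ given $(X^{(j-1)}_{-t},\mathbf F)$, so
$$I(X_0;X^{(j)}|\mathbf F)=I(X_0;X^{(j-1)}_{-t}|\mathbf F).$$
Component $t$ was not redrawn earlier, so $X_t^{(j-1)}=X_t$. By (19) and data processing,
$$\begin{aligned}
I(X_0;X^{(j-1)})-I(X_0;X^{(j)})&=I(X_0;X_t|X_{-t}^{(j-1)},\mathbf F)\\
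&\ge I(\hat K_t;K_t|X_{-t}^{(j-1)},\mathbf F)\\
&\ge H(K_t|X_{-t}^{(j-1)},\mathbf F)-H(K_t|\hat K_t).
\end{aligned}$$
By Claim 1, the first entropy equals $H(K_t|X_{-t},\mathbf F)$. Summing over the steps proves (2). ∎

### B. Proof of Lemma 8

*Claim 1.* Condition on the announcements in Step 1. If no block is accepted, the claim is immediate. Otherwise, $B$ has density proportional to $\Psi$ on $\prod_t(\mathcal B_t\cup(\mathcal B_t-v_t))$, and it is independent of $Y$ and the other blocks.

Put $\mathcal U=\{t:\tau_t=1\}$, so that $Y=y-L\delta_{\mathcal U}$ and $B=b-v_{\mathcal U}$. The map $(Y,B)\mapsto(y,b,\mathcal U)$ is a bijection onto $\mathbb R^T\times\mathcal B\times2^{\mathcal S}$, and it is a translation on each piece. So $(y,b,\mathcal U)$ has density proportional to the numerator in (11).

By (11), the bits $\tau_t$ are independent given $(y,b)$, with $\Pr\{\tau_t=0|y,b\}=p_t$. For $s\ne t$, the samples $(Y_s,B_s)$ are functions of $(y,b,\tau_s)$. Hence the conditional probability of $\tau_t=0$ remains $p_t$ given the whole collection in the claim. Given that collection, $\xi_t$ is uniform on $[0,1)$, and so $E_t$ is uniform.

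*Claim 2.* By (5), $\psi(L\mu-L\delta_{\mathcal U})/\psi(L\mu)=e^{L^2g_{\mathcal U}(\delta)}$. Using (11) at $y=L\mu$ and (12), we get for $b\in\mathcal B$
$$\frac{\Psi(b-v_{\mathcal U})}{\Psi(b)}\le\exp\Big(1+L^2\big(r'(\mathcal U)-g_{\mathcal U}(\delta)\big)\Big).$$
For nonempty $\mathcal U$, this tends to zero as $L\to\infty$, by (9). So, given that some block is accepted, all $\tau_t$ vanish with probability tending to one, uniformly in $m$.

On that event $y=Y$, and
$$\ell_t(Y,b)\ge L^2r_t'-1+L\delta_t\big(\Theta(Y-L\mu)\big)_t.$$
The last term is a centered Gaussian with variance $L^2\delta_t^2\Theta_{tt}$. Since $r_t'>r_t$, we have $\ell_t(Y,b)\ge\log N_t$ with probability tending to one. In that case $\xi_t<p_t<1/N_t$, so $E_t=0$.

Finally, once $L$ is fixed, each block is accepted with a fixed positive probability. The probability that none is accepted therefore vanishes as $m\to\infty$. ∎

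### C. Proof of Theorem 6

By Theorems 4 and 5, it suffices to show that every $r\in\mathcal R_{\rm chain}$ lies in $\mathcal R_{\rm all}$.

*Reduction to one group.* If $a_t=0$, an ordering that starts with $t$ forces $r_t=0$. We set $\delta_t=0$ and remove such users from $\mathcal S$. Changing the signs of some $A_t$, we may assume $a_t>0$ for all $t\in\mathcal S$.

Listing one group first shows that the restriction of $r$ to that group lies in the group's own chain region. Suppose each group has a single vector $\delta$ satisfying (6) on all its subsets. The singleton constraints force these vectors to be nonnegative. Since $\Theta_{st}\le0$ across groups, their concatenation satisfies
$$g_{\mathcal U}(\delta)\ge\sum_{\text{groups }\mathcal G}g_{\mathcal U\cap\mathcal G}(\delta)\ge r(\mathcal U).$$
We may therefore assume there is one group, so that $\Theta_{st}\ge0$ for all $s,t\in\mathcal S$.

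*A weighted sum.* Each $g_{\mathcal U}$ is concave, so $\mathcal R_{\rm all}$ is convex. It is also compact and closed under decreasing coordinates. It is thus enough to find, for each strictly positive $\lambda\in\mathbb R^{\mathcal S}$, some $r^*\in\mathcal R_{\rm all}$ with $\lambda^{\mathsf T}r\le\lambda^{\mathsf T}r^*$. Define
$$G_\lambda(\delta)=\int_0^\infty g_{\{t:\lambda_t>x\}}(\delta)\,dx=\sum_t\lambda_ta_t\delta_t-\frac12\sum_{s,t}\min\{\lambda_s,\lambda_t\}\Theta_{st}\delta_s\delta_t.$$
This is a strictly concave quadratic. Let $\delta^*$ maximize it over $\delta\ge0$. Then
$$\partial_tG_\lambda(\delta^*)=\lambda_ta_t-\sum_s\min\{\lambda_s,\lambda_t\}\Theta_{st}\delta_s^*\le0, \tag{20}$$
with equality when $\delta_t^*>0$.

*Upper bound.* For each $t$ with $\delta_t^*=0$, increase $\lambda_t$ until (20) becomes an equality. This is possible because the expression is continuous in $\lambda_t$ and tends to $+\infty$. The change affects neither the other partial derivatives at $\delta^*$ nor the value at $\delta^*$.

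We obtain $\lambda'\ge\lambda$ such that $\delta^*$ maximizes $G_{\lambda'}$ over all of $\mathbb R^{\mathcal S}$. Order the users by decreasing $\lambda'_t$. The definition of $\mathcal R_{\rm chain}$ then gives
$$\lambda^{\mathsf T}r\le\lambda'^{\mathsf T}r=\int_0^\infty r(\{t:\lambda_t'>x\})\,dx\le\max_\delta G_{\lambda'}(\delta)=G_\lambda(\delta^*).$$

*Attainment.* We use the usual greedy allocation. Number the users so that $\lambda_1\ge\lambda_2\ge\cdots$, and put
$$r_t^*=\delta_t^*\Big(a_t-\sum_{s<t}\Theta_{st}\delta_s^*-\tfrac12\Theta_{tt}\delta_t^*\Big).$$
Then $\lambda^{\mathsf T}r^*=G_\lambda(\delta^*)$. If $\delta_t^*>0$, equality in (20) gives
$$\lambda_t\Big(a_t-\sum_{s\le t}\Theta_{st}\delta_s^*\Big)=\sum_{s>t}\lambda_s\Theta_{st}\delta_s^*\ge0.$$
Hence $r^*\ge0$. Finally, for every $\mathcal U$,
$$g_{\mathcal U}(\delta^*)-r^*(\mathcal U)=\sum_{t\in\mathcal U}\ \sum_{s<t,\ s\notin\mathcal U}\Theta_{st}\delta_s^*\delta_t^*\ge0.$$
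So $r^*\in\mathcal R_{\rm all}$. ∎

### D. Proof of Theorem 2

By Theorems 5 and 6, it remains to compute $\mathcal R_{\rm chain}$. Consider the ordering $(1,2)$. The constraint $r_1\le g_{\{1\}}(\delta)$ says that $r_1\le a_1^2/2$ and $|\delta_1-a_1|\le\sqrt{a_1^2-2r_1}$.

The function $g_{\{1,2\}}$ has its maximum $g^*$ at $(\nu_1,\nu_2)$, and
$$\max_{\delta_2}g_{\{1,2\}}(\delta)=g^*-\frac{1-\theta^2}2(\delta_1-\nu_1)^2.$$
Since $a_1-\nu_1=\theta\nu_2$, the least admissible value of $|\delta_1-\nu_1|$ is $\big(|\theta\nu_2|-\sqrt{a_1^2-2r_1}\big)_+$. This gives (4) for $t=1$. The other ordering gives (4) for $t=2$. ∎

### E. Proofs of Corollaries 3 and 7

*A pair of users.* Take two users, labeled $1$ and $2$, with $a_1a_2\ne0$. Normalize them as in Section III-A and give all other users rate zero. At a fixed SNR put $\varphi(x)=\frac12\log(1+2\gamma x)$, and in the low-SNR limit put $\varphi(x)=x$. In both cases, $\varphi$ is strictly increasing and subadditive on $[0,\infty)$.

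The quantity $\max_\delta g_{\mathcal U}(\delta)$ is nondecreasing in $\mathcal U$. So the cut-set constraints reduce to the individual bounds $I_t=\varphi(a_t^2/2)$ and the sum bound $I_{12}=\varphi(g^*)\ge\max\{I_1,I_2\}$. Suppose the whole cut-set region is achievable.

*Case 1: $I_{12}\le I_1+I_2$.* Apply Theorem 5 to the corner $(I_1,I_{12}-I_1)$ with the ordering $(1,2)$. The first constraint forces $\delta_1=a_1$, and the second forces $\delta_1=\nu_1$. Hence $\theta\nu_2=0$. The other corner gives $\theta\nu_1=0$. Since $(\nu_1,\nu_2)\ne0$, we conclude that $\theta=0$.

*Case 2: $I_{12}>I_1+I_2$.* Apply Theorem 5 to $(I_1,I_2)$. Again $\delta_1=a_1$. Maximizing over $\delta_2$ gives
$$\varphi\Big(\frac{a_1^2+a_2^2}2\Big)\le I_1+I_2\le\varphi\Big(\frac{a_1^2+(a_2-\theta a_1)^2}2\Big).$$
If $\theta a_1a_2>0$, this forces $|\theta a_1|\ge2|a_2|$. By symmetry, $|\theta a_2|\ge2|a_1|$. Together these give $\theta^2\ge4$, which is impossible. Hence $\theta a_1a_2\le0$.

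*Corollary 3.* Under either hypothesis, the two cases show that tightness implies $\theta=0$. Conversely, [10, Corollary 3] states that (1) is the capacity region when $A_1-A_3-A_2$ is a Markov chain. ∎

*Claim 1 of Corollary 7.* The two cases show that the cut-set region is not achievable when two users compete, either at a fixed SNR or in the limit.

If no users compete, take $\delta_t=a_t/\Theta_{tt}$. Then $g_{\mathcal U}(\delta)\ge\sum_{t\in\mathcal U}a_t^2/(2\Theta_{tt})$ for all $\mathcal U$. So the stated box lies in $\mathcal R_{\rm all}$. It contains $\mathcal R_{\rm cut}$ by the singleton constraints, and hence all these regions coincide.

*Claim 2 of Corollary 7.* We have $a_t=\sum_{s\in\mathcal S}\Theta_{st}\nu_s$ for $t\in\mathcal S$. Therefore
$$g_{\mathcal U}(\nu)=q(\nu_{\mathcal U})+c(\mathcal U),\qquad g_{\mathcal U}(\nu)+g_{\mathcal S\setminus\mathcal U}(\nu)=g_{\mathcal S}(\nu)+c(\mathcal U).$$

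Suppose $r\in\mathcal C_0\subseteq\mathcal R_{\rm chain}$ and $r(\mathcal S)=g_{\mathcal S}(\nu)$. The maximizer $\nu$ is unique, so every ordering must use $\delta=\nu$. Thus $r(\mathcal U)\le g_{\mathcal U}(\nu)$ for every $\mathcal U$. Adding the inequalities for $\mathcal U$ and its complement gives $c(\mathcal U)\ge0$.

Conversely, suppose $c(\mathcal U)\ge0$ for all $\mathcal U$, and put $r_t=a_t\nu_t/2$. Then $r(\mathcal U)=q(\nu_{\mathcal U})+c(\mathcal U)/2$. This lies between $0$ and $g_{\mathcal U}(\nu)$, and it equals $g_{\mathcal S}(\nu)$ when $\mathcal U=\mathcal S$. Hence $r\in\mathcal R_{\rm all}\subseteq\mathcal C_0$ attains the cut-set value. ∎
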